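# Minimax Optimal Black-box Gradient Estimation Guided by Transfer-based Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box attacker who knows the cosine similarity $\alpha$ between a surrogate gradient and the true gradient must decide how to spend $q$ queries. Dong et al. found the best choice within two one-parameter families of estimators. We solve the problem over all randomized, adaptive and nonlinear estimators. For every dimension $D$ and budget $q\le D-2$, we give the minimax expected cosine similarity in closed form, and also the minimax expected squared cosine when $\alpha^2\ge 1/(D-q)$. A simple non-adaptive estimator attains both values. It strictly improves on the estimators of Dong et al. and on the subspace estimator of Cheng, Wu and Zhu. We also determine the minimax value of the scale-free loss of Dong et al., up to an $O(1/q)$ fraction of the gain from one query. Finally, when only one of $M$ surrogates is known to be good, we show that the minimax loss is asymptotically $(1-q/D)\min\{1,(1-\alpha^2)M^{2/q}\}$.

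## 1 Introduction

Gradient-based attacks are a standard way to test the robustness of a classifier. In the black-box setting the gradient is hidden, and the attacker has two substitutes for it. The gradient of a surrogate model is free but inaccurate. A query to the target model is accurate, but it reveals one number about a high-dimensional vector.

Dong et al. [1] combine the two in their prior-guided random gradient-free (PRGF) methods. They pose the problem of minimizing a scale-free loss over all gradient estimators. Their main theorems compute this loss for biased sampling (PRGF-BS) and gradient averaging (PRGF-GA), and one coefficient is then optimized in each family. The strongest alternative we know is the subspace estimator [2], [3], which queries the prior and several random directions and returns the projection of the gradient onto their span. These results leave open whether other query directions, adaptivity or nonlinear processing can do better.

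We settle this question. Our contributions are as follows.

1. We find the exact minimax expected cosine and expected squared cosine over all estimators, in finite dimension (Theorem 1).
2. We bound the minimax loss of [1] from both sides. At their budget $q=50$, the bounds differ by less than $0.02$ of the gain from one query (Theorem 2).
3. We give an optimal estimator, which strictly improves on the earlier ones (Corollary 1). Its advantage over the subspace estimator is between half a query and one query, and Theorem 1 shows that no larger advantage is possible.
4. We extend the exact result to a data-dependent prior (Corollary 2), and find the sharp cost of not knowing which of $M$ surrogates is good (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the framework. Section 4 gives the main results, Section 5 extends them, and Section 6 concludes. Proofs are in Appendix A. We report no experiments.

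## 2 Background

### 2.1 Black-box Attacks

An $\ell_2$ attack increases a loss $f$ by steps along the normalized gradient. The random gradient-free (RGF) method [6] replaces the gradient by an average of finite differences in random directions. Ilyas et al. [5] measure an estimate by its expected cosine with the gradient, and introduce time- and data-dependent priors.

### 2.2 Attacks based on both Transferability and Queries

PRGF-BS [1] and guided evolution strategies [7] tilt the random directions towards a surrogate gradient. PRGF-GA [1] averages the surrogate gradient with a normalized RGF estimate. The subspace estimator of Meier et al. [3] and Cheng, Wu and Zhu [2], with $q$ queries in total, has expected squared cosine

$$\alpha^2+(1-\alpha^2)\frac{q-1}{D-1}.\tag{1}$$

It does not need to know $\alpha$. The paper [2] shows that the expected squared cosine controls the convergence of greedy descent. Its optimality statement concerns the output once the query directions are fixed. Related projections are used for hard-label attacks [4] and for nonconvex optimization with hints [8]. Given $M$ linearly independent priors, the projection methods of [1], [2], [4], [8] spend at least $M$ queries on them.

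### 2.3 Related Techniques

Averaging over a sphere to bound randomized algorithms is classical [9], as is the Hunt–Stein reduction to invariant procedures. Our Lemma 3 is in the spirit of bounds on Mills' ratio [10].

For many priors, an excess risk of order $(\ln M)/q$ is familiar from model aggregation [11]. Gaussian channel capacity governs sparse regression [14] and compressed sensing with covering numbers [15]. Our second algorithm combines exponential weights [12] with Thompson sampling [13], and the matching lower bound uses the idea of soft covering [16].

## 3 Gradient Estimation Framework

Write $g=\nabla f(x)\in\mathbb R^D\setminus\{0\}$ and $\bar z=z/\|z\|$. An *estimator with budget $q$* chooses $u_1,\dots,u_q$ in turn, receives the answers $u_i^\top g$, and outputs $\hat g$. Each choice is an arbitrary Borel function of the earlier answers and a random seed. This is the limit of finite differences studied in [1], [2]. Our impossibility results also apply to function values at arbitrary points, since $f$ may be linear.

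We use the criteria of [5], [2] and [1], respectively:

$$A_1=\mathbb E\cos(\hat g,g),\qquad A_2=\mathbb E\cos^2(\hat g,g),\qquad \ell=\min_{b\ge0}\mathbb E\|\bar g-b\hat g\|^2 .$$

Here $\cos(0,g)=0$, and $\ell$ is the loss $L(\hat g)$ of [1] divided by $\|g\|^2$. We always have $\ell\ge1-A_2$. For unit-length outputs with $A_1\ge0$, we have $\ell=1-A_1^2$.

Let $v$ be the unit transfer gradient. As in the derivation of the optimal coefficients in [1], the cosine $\alpha=v^\top\bar g\in(0,1)$ is given. The norm $\|g\|$ is unknown. Put $\beta=\sqrt{1-\alpha^2}$ and $n=D-1$, and define

$$A_p^*=\sup_{\hat g}\ \inf_{g:\,v^\top\bar g=\alpha}A_p\quad(p=1,2),\qquad \ell^*=\inf_{\hat g}\ \sup_{g:\,v^\top\bar g=\alpha}\ell ,$$

where $\hat g$ ranges over all estimators with budget $q$.

## 4 Methods

Throughout this section $1\le q\le n-1$.

### 4.1 PRGF with Orthogonal Averaging

Since $\alpha$ is known, a query along $v$ reveals only $\|g\|$. We avoid this query by combining the averaging step of [1] with the orthogonal directions of [2], [3].

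> **Algorithm 1 (PRGF-OA).** Input: a unit vector of weights $(x_1,x_2)$.
> 1. Draw a uniformly random orthonormal frame $e_1,\dots,e_q$ in $v^\perp$.
> 2. Query it and form $h=\sum_i(e_i^\top g)e_i$.
> 3. Return $\hat g=x_1v+x_2\bar h$.

Let $R$ be the length of the first $q$ coordinates of a uniform unit vector in $\mathbb R^n$. Set

$$\omega=\omega_{q,n}=\mathbb ER=\frac{\Gamma(\frac{q+1}2)\Gamma(\frac n2)}{\Gamma(\frac q2)\Gamma(\frac{n+1}2)},\qquad \Sigma=\begin{pmatrix}\alpha^2&\alpha\beta\omega\\ \alpha\beta\omega&\beta^2q/n\end{pmatrix},$$

and let $\Lambda$ be the larger eigenvalue of $\Sigma$.

**Theorem 1.** (Proof in Appendix A.2)

*(a) For every $\alpha\in(0,1)$,*
$$A_1^*=\sqrt{\alpha^2+\beta^2\omega^2}.$$
*PRGF-OA attains this value with weights proportional to $(\alpha,\beta\omega)$. In particular, the minimax loss among unit-length estimators is exactly $\beta^2(1-\omega^2)$.*

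*(b) If $\alpha^2\ge1/(D-q)$, then $A_2^*=\Lambda$. PRGF-OA attains this value when its weights are the positive unit eigenvector of $\Sigma$.*

**Remark 1.** Neither adaptivity nor biasing the queries towards $v$ improves the optimum. The difficulty in proving this is the unknown norm. A query tilted towards $v$ mixes information about $\|g\|$ with information about $\bar g$, and the tilt may depend on all earlier answers.

**Remark 2.** If $\alpha\ge\omega^2/(1-\omega^2)$, part (a) remains true when we know only that $v^\top\bar g\ge\alpha$. Indeed, at true cosine $\cos\phi$, the expected cosine of the estimator is proportional to $\alpha\cos\phi+\beta\omega^2\sin\phi$. This is concave on $[0,\arccos\alpha]$, and the condition says that the right endpoint has the smaller value.

### 4.2 Estimators of Arbitrary Length

The loss $\ell$ also rewards an estimator for returning a longer vector when it is more accurate. A power of $\|h\|$ captures almost all of this gain.

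**Theorem 2.** (Proof in Appendix A.3) *If $\alpha^2\ge1/(D-q)$ and $q\ge5$, then*
$$1-\Lambda\ \le\ \ell^*\ \le\ 1-\Lambda+\frac{\beta^2}{n}\cdot\frac{3q+4}{4(q-2)(q-4)}.$$
*The upper bound holds for $\|h\|^s(x_1v+x_2\bar h)$, with the weights of Theorem 1(b) and*
$$s=\frac{x_2\beta\sqrt{q/n}}{x_1\alpha+x_2\beta\sqrt{q/n}}.$$

For scale, Eq. (1) shows that one query is worth $\beta^2/n$.

### 4.3 Comparisons with Earlier Estimators

**Corollary 1.** (Proof in Appendix A.4) *The estimator of Theorem 1(a) has*
$$\ell=\beta^2(1-\omega^2)<\beta^2\Big(1-\frac{q-1/2}{n}\Big).$$
*With the same budget, its loss is strictly smaller than that of the subspace estimator, of PRGF-GA with any coefficient, and, if $\alpha^2\ge1/D$, of PRGF-BS with any coefficient. Its expected squared cosine strictly exceeds (1).*

The condition $\alpha^2\ge1/D$ says that the prior is no worse than a random direction. No method is charged for learning $\alpha$ in this comparison.

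## 5 Extensions

### 5.1 Data-dependent Prior

Let $V$ be a $d$-dimensional subspace with orthogonal projector $P_V$, and assume $P_Vv\ne0$. Theorem 3 of [1] is expressed through $\alpha$, $\alpha_1=v^\top P_V\bar g$ and $A=\|P_V\bar g\|$. These numbers determine the projection $p$ of $\bar g$ onto $\mathrm{span}(v,P_Vv)$. They also determine the length $\beta_V$ of its projection onto $V\cap v^\perp$, through $\beta_V^2=A^2-\alpha_1^2/\|P_Vv\|^2$.

**Corollary 2.** (Proof in Appendix A.4) *Let $\alpha,\alpha_1,A$ be given, with $\beta_V>0$ and $1\le q\le d-2$. Among all estimators whose queries lie in $V+\mathbb Rv$, the minimax expected cosine is*
$$\sqrt{\|p\|^2+\beta_V^2\,\omega_{q,d-1}^2}.$$

For given parameters, both data-dependent PRGF estimators of [1] belong to this class.

### 5.2 Multiple Surrogate Models

Now let unit vectors $v_1,\dots,v_M$ be given, and assume only that $\max_jv_j^\top\bar g\ge\alpha$. Let $\ell_M^*$ be the minimax loss on this class, for the worst choice of $v_1,\dots,v_M$. When $M>q$, the priors cannot all be queried.

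Our algorithm uses random queries to score the priors, and occasionally queries a prior with a high score. The score is built from the Gaussian likelihood ratio

$$K_\gamma(y,\xi)=\frac1{\sqrt{1-\gamma^2}}\exp\frac{2\gamma y\xi-\gamma^2(y^2+\xi^2)}{2(1-\gamma^2)}.$$

> **Algorithm 2.** Input: $\varepsilon$ and a small tolerance $\delta$. Set $\lambda=\varepsilon/12$ and $1-\gamma^2=M^{-2/((1-\varepsilon)q)}$.
> 1. Make $\lceil\lambda q\rceil$ standard Gaussian queries. Let $\nu^2$ be $1+\delta$ times the mean squared answer.
> 2. Set $Q=\mathbf I$ and give each prior weight $1$.
> 3. Repeat $H=q-\lceil\lambda q\rceil$ times:
>    - Let $d_j=\overline{Qv_j}$, or any unit vector in the range of $Q$ if $Qv_j=0$.
>    - With probability $\lambda$, *exploit*: draw $j$ in proportion to the weights and query $u=d_j$.
>    - Otherwise *explore*: query $u\sim N(0,Q)$, put $y=u^\top g/\sqrt{\nu^2-\|g-Qg\|^2}$, and multiply each weight $j$ by $K_\gamma(y,u^\top d_j)$. Skip the update if the radicand is not positive.
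>    - Replace $Q$ by $Q-\bar u\bar u^\top$.
> 4. Return $g-Qg$.

At every stage, $g-Qg$ is known from the answers. The algorithm does not use $\alpha$. Define

$$\Phi(t)=\Big(1-\frac tD\Big)_+\min\big\{1,\ (1-\alpha^2)M^{2/t}\big\}.$$

**Theorem 3.** (Proof in Appendices A.5–A.7) *Fix $\varepsilon\in(0,\frac12)$ and $\alpha_0\in(0,1)$. There is $C=C(\varepsilon,\alpha_0)$ such that, for all $2\le q<D$, $M\ge1$ and $0<\alpha\le\alpha_0$,*
$$\Phi\big((1+\varepsilon)q\big)-\frac{C\ln q}q\ \le\ \ell_M^*\ \le\ \Phi\big((1-\varepsilon)q\big)+\frac{C\ln q}q .$$

**Remark 3.** For fixed $\alpha$ and $1\ll q\ll D$, the priors start to be useful in the worst case at $q\sim2\ln M/\ln\frac1{1-\alpha^2}$. The theorem identifies the constant $2$ in the exponent whenever $\ln M\gg\ln q$ and the effect of $M$ is not dominated by $q/D$. For $M$ polynomial in $q$, that effect is within the error term.

## 6 Conclusion

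With one prior of known quality, an optimal strategy is to query only orthogonally to the prior and then average with explicit weights. With many priors, their number matters only through $M^{2/q}$. Two questions remain open: the exact value of $\ell^*$ inside the small interval of Theorem 2, and the finer dependence on $M$ when $M$ is polynomial in $q$.

## Appendix A: Proofs

### A.1 Three Lemmas

**Lemma 1.** *Let $w$ be a rotation-invariant random vector. Let $e_1,\dots,e_q$ be orthonormal, with each $e_i$ a function of the coordinates $w_l=e_l^\top w$, $l<i$. Then $(w_1,\dots,w_q)$ has the same law as for a fixed frame. Given these coordinates, the rest of $w$ is rotation-invariant in the orthogonal complement. The same holds jointly for two independent standard Gaussian vectors, with $e_i$ depending on the earlier coordinates of both.*

*Proof.* Use induction. Given the first $i-1$ coordinates, $e_i$ is a fixed unit vector in the space where the remainder is rotation-invariant. So the conditional law of the next coordinate does not depend on the choice of $e_i$, and invariance persists orthogonally to $e_i$. ∎

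Put $\kappa=2\big((n-1)\omega^2-q+1\big)$.

**Lemma 2.** *We have $\omega^2>\frac{2q-1}{2n-1}$. Consequently $\kappa>1-\omega^2$ and $\kappa>\frac{n-q}n$.*

*Proof.* Note that $\omega=\mathbb E\chi_q/\mathbb E\chi_n$. Let $a_j=(\mathbb E\chi_j)^2/(2j-1)$, so that $a_j\to\frac12$. From $\mathbb E\chi_{j+2}=\frac{j+1}j\mathbb E\chi_j$ we get
$$r_j:=\frac{a_{j+2}}{a_j}=1-\frac1{j^2(2j+3)},$$
which strictly increases with $j$. Hence $a_j=\frac12\prod_{i\ge0}r_{j+2i}^{-1}$ strictly decreases, and $a_q>a_n$ is the first claim. This claim is equivalent to $\kappa>1-\omega^2$, and it gives $\kappa>2(n-q)/(2n-1)$. ∎

Let $k=(n-q-2)/2\ge-\frac12$. For $\eta>-1$, let $X_\eta$ have density proportional to
$$(x+\eta)^{q-1}(1-x^2)^k\qquad\text{on }\max(-1,-\eta)<x<1 .$$
Let $X_\infty$ have density proportional to $(1-x^2)^k$ on $(-1,1)$. Note that $X_0$ has the law of $R$. The next inequality is the core of the proof, and it is an equality at $\eta=0$.

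**Lemma 3.** *For all $\eta\in(-1,\infty]$,*
$$(\mathbb EX_\eta)^2+\frac{\kappa n}{n-q}\,\mathbb E(1-X_\eta^2)\le\omega^2+\kappa .$$

*Proof.* The case $\eta=\infty$ follows by a limit, so let $\eta$ be finite. Write $m(\eta)=\mathbb EX_\eta$. This function is continuous and nonnegative. It tends to $1$ as $\eta\to-1$ and to $0$ as $\eta\to\infty$.

The derivative of $(x+\eta)_+^q(1-x^2)^{k+1}$ integrates to zero over $(-1,1)$. This gives $n\mathbb E(1-X_\eta^2)=(n-q)(1+\eta m)$. So we must prove
$$m^2+\kappa\eta m\le\omega^2.\tag{2}$$

*A differential equation.* Let $Z(\eta)$ be the normalizing integral of the density. For $\eta\ne1$,
$$(1-\eta^2)Z'=\big((n-1)m-(q-1)\eta\big)Z.$$
For $q\ge2$, this follows by integrating the derivative of $(x+\eta)_+^{q-1}(1-x^2)^{k+1}$ and writing $1-x^2=1-\eta^2+(\eta-x)(\eta+x)$. For $q=1$, both sides equal $(1-\eta^2)_+^{k+1}$. Differentiation under the integral also gives $((m+\eta)Z)'=qZ$. Together these yield
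$$(1-\eta^2)m'=q-1-(n-1)m^2-(n-q)\eta m.\tag{3}$$

*A comparison function.* Let $\varphi(\eta)$ be the positive root of $\varphi^2+\kappa\eta\varphi=\omega^2$. Since $m\ge0$, Eq. (2) is equivalent to $F:=\varphi-m\ge0$. We have $F(0)=0$ and $F(\infty)=0$. Also $F>0$ near $-1$, because $\kappa>1-\omega^2$ gives $\varphi(-1)>1$.

The variable $t=\varphi^2/\omega^2$ decreases with $\eta$ and equals $1$ at $\eta=0$. In terms of it,
$$\eta\varphi=\frac{\omega^2(1-t)}\kappa,\qquad \eta^2=\frac{\omega^2(1-t)^2}{\kappa^2t},\qquad \varphi'=-\frac{\kappa t}{1+t}.$$
The defect of $\varphi$ in (3) is
$$\Delta=(1-\eta^2)\varphi'-(q-1)+(n-1)\varphi^2+(n-q)\eta\varphi .$$
By the formulas above, $\Delta$ is an affine function of $t$ plus $(\kappa+4\omega^2/\kappa)/(1+t)$. So it is convex in $t$. It vanishes at $t=1$ by the definition of $\kappa$. Subtracting (3) gives
$$(1-\eta^2)F'+BF=\Delta,\qquad B=(n-1)(\varphi+m)+(n-q)\eta.\tag{4}$$

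*The interval $(-1,1)$.* There is a positive integrating factor $E$ such that $(EF)'$ has the sign of $\Delta$. Since $EF$ is positive near $-1$ and zero at $0$, the defect $\Delta$ is negative somewhere in $(-1,0)$, that is, at some $t>1$.

Convexity in $t$ now has two consequences. First, $\Delta>0$ for all $\eta>0$. Second, on $(-1,0)$ it is positive on an initial interval, possibly empty, and nonpositive afterwards. Thus $EF$ starts positive, possibly increases, decreases to its zero at $\eta=0$, and then increases. So $F\ge0$ on $(-1,1)$, and at $1$ by continuity.

*The interval $(1,\infty)$.* Here $B>0$ and $\Delta>0$. By (4), $F'<0$ wherever $F\le0$. A negative value of $F$ would therefore contradict $F(\infty)=0$. ∎

### A.2 Proof of Theorem 1

For Algorithm 1, $\|h\|/(\beta\|g\|)$ has the law of $R$, and $\cos(\hat g,g)=x_1\alpha+x_2\beta R$. Hence $A_1=x_1\alpha+x_2\beta\omega$ and $A_2=(x_1,x_2)\Sigma(x_1,x_2)^\top$. This proves attainment.

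For the converse, we may assume $\|\hat g\|\le1$ and $u_1\ne0$, and we bound the payoff $(\hat g^\top\bar g)^p$ for $p=1,2$. Let $\bar g=\alpha v+\beta w$, with $w$ uniform on the unit sphere of $v^\perp$.

**Step 1: reduction to scale-invariant estimators.** Almost surely $u_1^\top\bar g\ne0$. Let $\xi$ be uniform on $[-L,L]$. The average payoff on $g=e^\xi\bar g$ is at least the estimator's worst-case expected payoff.

Replace $g$ by $e^\xi\bar g/|u_1^\top\bar g|$. Given $w$ and the seed, this only shifts $\xi$, and it changes the average payoff by at most $\min\{2,|\ln|u_1^\top\bar g||/L\}$. The expectation of this bound tends to $0$ as $L\to\infty$.

The modified run can be simulated by multiplying all answers by $e^\xi$ and dividing them by the modulus of the first answer. We may then fix a favourable seed and value of $\xi$. So it suffices to bound the average payoff, on $g=\bar g$, of a deterministic estimator whose queries and output are unchanged when all answers are multiplied by a positive number.

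**Step 2: the posterior.** Apply Gram–Schmidt to the projections of the queries onto $v^\perp$. Call a run *degenerate* if this gives fewer than $q$ vectors, and in that case complete them measurably to a frame $e_1,\dots,e_q$ in $v^\perp$. By Lemma 1, $\mathbf w=(e_i^\top w)_{i\le q}$ has density proportional to $(1-\|\mathbf w\|^2)^k$ on the unit ball.

On a degenerate run, $w_1,\dots,w_{q-1}$ determine all the answers and the fact that the run is degenerate. We reveal these coordinates. Then $w_q$ has the conditional law of $\sigma X_\infty$, where $\sigma^2=1-\sum_{i<q}w_i^2$.

On a nondegenerate run, apply the Gram–Schmidt combinations to the answers as well, and divide by $\beta$. This gives
$$y_i=a_i+w_i,$$
where $a_i$ comes from the components of $u_1,\dots,u_i$ along $v$ and is a function of $y_1,\dots,y_{i-1}$. The answers and $y$ determine each other, and they scale together. So the vector $a$, the frame, the output and nondegeneracy depend only on $\theta=\bar y$. We reveal $\theta$.

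Each coordinate is shifted by a function of the earlier ones. Hence, on the nondegenerate set, $y$ has density proportional to $(1-\|y-a(\theta)\|^2)^k$ where the base is positive, and zero elsewhere. Given $\theta$, the radius $\rho=\|y\|$ therefore has density proportional to $\rho^{q-1}(1-\|\rho\theta-a\|^2)^k$. Put
$$a_\perp=a-(a^\top\theta)\theta,\qquad\sigma^2=1-\|a_\perp\|^2,\qquad\eta=a^\top\theta/\sigma .$$
Almost surely $\sigma>0$ and $\eta>-1$, since otherwise the density vanishes. The substitution $\rho=\sigma(x+\eta)$ shows that $\mathbf w$ has the conditional law of $-a_\perp+\sigma X_\eta\theta$.

Let $\mathcal F$ be the revealed information, including the type of run. The output is $\mathcal F$-measurable. In both cases we have an orthogonal decomposition
$$\bar g=p_0+\beta\sigma Xe+z,\qquad\|p_0\|^2=1-\beta^2\sigma^2\ge\alpha^2.\tag{5}$$
Here $p_0$, the unit vector $e$ and $\sigma\le1$ are $\mathcal F$-measurable. Conditionally on $\mathcal F$, the variable $X$ has the law of some $X_\eta$ with $\eta\in(-1,\infty]$. Given $\mathcal F$ and $X$, the vector $z$ is rotation-invariant in the $(n-q)$-dimensional complement of $v,e_1,\dots,e_q$.

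**Step 3: part (a).** Define
$$G=\|\mathbb E[\bar g\mid\mathcal F]\|^2=1-\beta^2\sigma^2\big(1-\mathbb E[X\mid\mathcal F]^2\big),$$
$$\tau=1-\mathbb E[\|z\|^2\mid\mathcal F]=1-\beta^2\sigma^2\,\mathbb E[1-X^2\mid\mathcal F].$$
By Lemma 1, $\mathbb E\tau=\tau_0:=\alpha^2+\beta^2q/n$. Put $G_0=\alpha^2+\beta^2\omega^2$ and $1+c=\kappa n/(n-q)$. Lemma 2 gives $c>0$ and $\omega^2+\kappa-1>0$. By Lemma 3,
$$G\le1+\beta^2\sigma^2(\omega^2+\kappa-1)-(1+c)(1-\tau).$$
Using $\sigma\le1$ and $\beta^2\kappa=(1+c)(1-\tau_0)$, we obtain
$$G\le G_0+(1+c)(\tau-\tau_0).\tag{6}$$
Hence $\mathbb E[\hat g^\top\bar g]\le\mathbb E\sqrt G\le\sqrt{\mathbb EG}\le\sqrt{G_0}$.

**Step 4: part (b).** The conditional expected payoff is at most the top eigenvalue of $\mathbb E[\bar g\bar g^\top\mid\mathcal F]$. By (5), this matrix consists of a $2\times2$ block on $\mathrm{span}(p_0,e)$, a block $\frac{1-\tau}{n-q}\mathbf I$ coming from $z$, and zeros.

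The first block has trace $\tau$ and determinant $\|p_0\|^2(\tau-G)\ge\alpha^2(\tau-G)$. Its top eigenvalue is at least $\alpha^2$. The assumption on $\alpha$ is equivalent to $\alpha^2\ge\beta^2/(n-q)$, so the first block contains the top eigenvalue of the whole matrix. By (6), that eigenvalue is at most
$$\psi(\tau)=\tfrac12\Big(\tau+\sqrt{\tau^2-4\alpha^2(\tau_0-G_0)+4\alpha^2c(\tau-\tau_0)}\Big).$$
The radicand is a monic quadratic in $\tau$. It is negative at $0$, since $\tau_0\ge G_0$ and $c>0$. Its square root is concave to the right of its positive root, and all values of $\tau$ lie there. Jensen's inequality gives $\mathbb E\psi(\tau)\le\psi(\tau_0)=\Lambda$. ∎

Without the assumption on $\alpha$, the top eigenvalue is at most $\tau+\frac{1-\tau}{n-q}$. Taking expectations gives, for every $\alpha\in(0,1)$,
$$\ell^*\ge1-A_2^*\ge\beta^2\Big(1-\frac{q+1}n\Big).\tag{7}$$

### A.3 Proof of Theorem 2

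The lower bound follows from $\ell\ge1-A_2$ and Theorem 1(b).

For the upper bound, let $F=x_1\alpha+x_2\beta R$, so that $\mathbb EF^2=\Lambda$. The stated estimator has length proportional to $R^s$ and cosine $F$. Hence
$$\ell=1-\Lambda+\min_{b\ge0}\mathbb E(F-bR^s)^2 .$$
Put $t=R\sqrt{n/q}$. Then $F=F_0(1-s+st)$, where $F_0$ is a constant with $sF_0\le\beta\sqrt{q/n}$. Choose $b$ so that $bR^s=F_0t^s$. We have
$$0\le1-s+st-t^s\le s(t-1-\ln t)\le s(t+t^{-1}-2)\le\tfrac s4(t^2+t^{-2}-2).$$
Multiplying $t^2$ by an independent $\chi_n^2/n$ gives a variable $U\sim\chi_q^2/q$. The function $(u+u^{-1}-2)^2$ is convex, so Jensen's inequality and the moments of $U$ give
$$\mathbb E(t^2+t^{-2}-2)^2\le\mathbb E(U+U^{-1}-2)^2=\frac{12q+16}{q(q-2)(q-4)}.$$
Multiplying by $\beta^2q/(16n)$ completes the proof. ∎

### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* Lemma 2 gives $\omega^2>(q-\frac12)/n$. The subspace estimator is a projection of $g$, so its loss is one minus (1). Both comparisons with it follow, using $A_2\ge A_1^2$ for the second.

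By Theorem 2 and Appendix A.6 of [1], the smallest loss of PRGF-GA is $\beta^2(1-B^2)/(1-\alpha^2B^2)$, where $B\ge0$ is the expected cosine of RGF. The RGF estimate lies in a uniformly random $q$-dimensional subspace of $\mathbb R^D$. Hence $B\le\omega_{q,D}<\omega$, and this loss exceeds $\beta^2(1-\omega^2)$.

The output of PRGF-BS lies in the span of its queries. If $P$ projects onto this span, then $\ell\ge1-\mathbb E\|P\bar g\|^2$. By symmetry, $\mathbb EP=a\,vv^\top+a'(\mathbf I-vv^\top)$ with $a\le1$ and $a+na'\le q$. The condition $\alpha^2\ge1/D$ means $\alpha^2\ge\beta^2/n$. Therefore $\mathbb E\|P\bar g\|^2=a\alpha^2+a'\beta^2$ is at most (1). ∎

*Corollary 2.* Write $\bar g=p+\beta_Vw+z$, where $w$ is a unit vector in $W=V\cap v^\perp$ and $z\perp V+\mathbb Rv$. The answers do not depend on the sign of $z$. Averaging over this sign turns the cosine of a unit output into $\hat g^\top(p+\beta_Vw)$. This is the problem of Theorem 1(a) in the space $\mathbb Rp\oplus W$, with prior $\bar p$ and with the payoff multiplied by $(\|p\|^2+\beta_V^2)^{1/2}$. Algorithm 1, run in that space, attains the bound for every $z$. ∎

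### A.5 Preparation for Theorem 3

From now on, $C$ and $c$ denote positive constants depending only on $\varepsilon$ and $\alpha_0$. Put $\beta_0^2=1-\alpha_0^2$. We may assume that $q$ is large, since otherwise the error term exceeds $1$.

The loss $\ell_M^*$ is nondecreasing in $M$, because priors may be repeated. Projection onto a random subspace gives $\ell_M^*\le1-q/D$. It is therefore enough to treat
$$q^{C_0}\le M\le\lceil\beta_0^{-2q}\rceil,\tag{8}$$
where $C_0$ is a large constant chosen last. Indeed, at the right endpoint the minimum in $\Phi((1\pm\varepsilon)q)$ already equals $1$. Below the left endpoint, $\Phi$ varies by only $O(\ln q/q)$ as $M$ varies. There the upper bound follows from monotonicity and the lower bound from (7).

Under (8), the values of $\gamma$ used below are bounded away from $1$. Put $I=-\frac12\ln(1-\gamma^2)\ge\gamma^2/2$.

**Lemma 4.** *Let $(Y,\xi)$ be standard bivariate normal with correlation $r$, and let $0<s\le1$. Then*
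$$\mathbb EK_\gamma(sY,\xi)=\frac1{1-\gamma sr},\qquad\mathbb E\ln K_\gamma(sY,\xi)=I+\frac{2\gamma sr-\gamma^2(1+s^2)}{2(1-\gamma^2)}.$$
*If $X$ is $\ln K_\gamma(sY,\xi)$, or this variable times an indicator, then $\mathbb Ee^{tX}\le\exp(t\mathbb EX+Ct^2\gamma^2)$ for $|t|\le c$.*

*Proof.* Write the exponent of $K_\gamma$ as $\frac12Z^\top\mathbf AZ$, where $Z=(sY,\xi)$ has covariance $\mathbf S$. Direct calculation gives $\det(\mathbf{SA})\le0$ and
$$\det(\mathbf I-\mathbf{SA})=\frac{(1-\gamma sr)^2}{1-\gamma^2}>0.$$
So both eigenvalues of $\mathbf I-\mathbf{SA}$ are positive, and the Gaussian integral gives the first formula. The second is immediate. The last claim follows from $|X|\le C\gamma(1+Y^2+\xi^2)$ and $e^x\le1+x+x^2e^{|x|}$. ∎

### A.6 Proof of the Upper Bound in Theorem 3

By homogeneity, let $\|g\|=1$. Choose $J$ with $v_J^\top g\ge\alpha$, and put $z=g-(v_J^\top g)v_J$, so that $\|z\|\le\beta$. By Chebyshev's inequality, $1\le\nu^2\le1+3\delta$ except with probability $C/q$. Condition on such a value of $\nu$.

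Let $Q_i$ be the projector after round $i$, let $\rho_i=\|Q_ig\|$, and put $c_0=\lambda\beta_0^2/2$. Let $T$ be the first $i\in\{0,\dots,H\}$ at which
$$(1-\gamma^2)\rho_i^2\le\|Q_iz\|^2\qquad\text{or}\qquad\rho_i^2\le c_0,\tag{9}$$
with $T=\infty$ if there is none. Steps 1 and 2 show that $\Pr(T=\infty)\le3/q$. All supermartingales in these steps are stopped at $T$.

In round $i\le T$, let $r_{ij}=d_j^\top\overline{Q_{i-1}g}$. If the round explores, then given the past, $(y,u^\top d_j)$ has the law of $(sY,\xi)$ in Lemma 4, with $r=r_{ij}$ and
$$s^2=\frac{\rho_{i-1}^2}{\rho_{i-1}^2+\nu^2-1}\in\Big[1-\frac{3\delta}{c_0},\,1\Big].$$

**Step 1: the good prior gains weight.** For $i\le T$, the vector $Q_{i-1}g$ is at distance less than $\sqrt{1-\gamma^2}\,\rho_{i-1}$ from a positive multiple of $Q_{i-1}v_J$. Hence $r_{iJ}\ge\gamma$. Let $X_i$ be the increment of the log-weight of $J$. If $\delta=\delta(\varepsilon,\alpha_0)$ is small enough, its conditional mean is at least
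$$(1-\lambda)\Big(I-\frac{\gamma^2(1-s)^2}{2(1-\gamma^2)}\Big)\ge(1-\lambda)^2I .$$
By Lemma 4, $\exp\big(-t\sum_i(X_i-(1-\lambda)^3I)\big)$ is a supermartingale for a small constant $t>0$. Note that $H\ge(1-2\lambda)q$ and $qI=\ln M/(1-\varepsilon)$. By Markov's inequality, outside an event of probability $M^{-c}\le1/q$, the event $T=\infty$ implies
$$\sum_{i\le H}X_i\ge(1-\lambda)^4HI\ge(1+\varepsilon/2)\ln M.\tag{10}$$

**Step 2: the total weight grows slowly.** Let $m_i$ be the average of $r_{ij}^2$ under the normalized weights at the start of round $i$. Let $\chi_i=r_{ij}^2$ if round $i$ exploits prior $j$, and $\chi_i=0$ if it explores. Then $\rho_i^2\le\rho_{i-1}^2e^{-\chi_i}$. So $T=\infty$ implies $\sum_i\chi_i\le\ln(1/c_0)$.

The conditional mean of $e^{-\chi_i}$ is at most $1-\lambda m_i/2$. Hence $\exp\sum_i(\lambda m_i/2-\chi_i)$ is a supermartingale. Outside an event of probability $1/q$, the event $T=\infty$ therefore implies $\sum_im_i\le C\ln q$.

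Let $S_i$ be the total weight, so that $S_0=M$. By Lemma 4, the conditional mean of $S_i/S_{i-1}$ is at most $1+\gamma\sqrt{m_i}/(1-\gamma)$. Apply Markov's inequality once more, and then Cauchy–Schwarz with $\gamma^2q\le4\ln M$. Outside a further event of probability $1/q$, the event $T=\infty$ implies
$$\ln S_H\le\ln M+\ln q+C\gamma\sum_i\sqrt{m_i}\le\ln M+\ln q+C\sqrt{\ln M\,\ln q}.$$
For large $C_0$ this contradicts (10). Thus $\Pr(T=\infty)\le3/q$.

**Step 3: exploration shrinks the residual.** In round $i$, let $x_i$ be the direction of $Q_{i-1}z$ if $i\le T$, and of $Q_{i-1}g$ if $i>T$. If that vector vanishes, use any unit vector in the range of $Q_{i-1}$. Put $B_i=(x_i^\top\bar u)^2$ if the round explores and $B_i=0$ otherwise. Let $\Pi=\prod_{i\le H}(1-B_i)$.

The projector $Q_{i-1}$ always has rank $D-i+1\ge\lambda D$. So the conditional law of $B_i$ does not depend on the past, and the $B_i$ are independent, with
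$$\mathbb EB_i=\frac{1-\lambda}{D-i+1},\qquad\mathbb EB_i^2\le\frac3{(\lambda D)^2}.$$
Since $\frac{1-\lambda}{D-(1-\lambda)(i-1)}\le\mathbb EB_i\le\frac1{D-i+1}$, telescoping gives
$$\lambda\le1-\frac HD\le\mathbb E\Pi\le1-\frac{(1-\lambda)H}D\le1-\frac{(1-\varepsilon)q}D .$$
Moreover $\operatorname{Var}\Pi\le\sum_i\mathbb EB_i^2\le C/q$. Hence $\Pi\ge\lambda/2$ except with probability $C/q$.

Suppose that $T<\infty$ and $\Pi\ge\lambda/2$. We claim that $\rho_H^2\le\beta^2\Pi/(1-\gamma^2)$. If the first condition in (9) holds at $T$, this follows from
$$\|Q_Tz\|^2\le\beta^2\prod_{i\le T}(1-B_i),\qquad\rho_H^2\le\rho_T^2\prod_{T<i\le H}(1-B_i).$$
If the second holds, then $\rho_H^2\le c_0\le\beta^2\Pi$. Since always $\rho_H\le1$,
$$\ell\le\mathbb E\rho_H^2\le\beta^2M^{2/((1-\varepsilon)q)}\Big(1-\frac{(1-\varepsilon)q}D\Big)+\frac Cq .$$
Together with $\ell_M^*\le1-q/D$, this proves the upper bound. ∎

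### A.7 Proof of the Lower Bound in Theorem 3

We may assume $(1+\varepsilon)q<D$. In this subsection set
$$d=\min(D-1,q^2),\quad k=q+1\le d,\quad\delta=4\sqrt{(\ln q)/d},\quad1-\gamma^2=M^{-2/((1+\varepsilon/2)q)},$$
$$b^2=(1-2\delta)\min\{1,\beta^2/(1-\gamma^2)\},\qquad a^2=1-b^2 .$$
Identify $\mathbb R^d$ with a subspace orthogonal to a unit vector $v_0$. Given $c_1,\dots,c_M\in\mathbb R^d$, let $v_j$ be the direction of $a\sqrt d\,v_0+b\gamma c_j$. Draw $J$ uniformly and $z\sim N(0,\mathbf I_d)$, and put
$$x=\gamma c_J+\sqrt{1-\gamma^2}\,z,\qquad g=a\sqrt d\,v_0+bx .$$

**Step 1: choice of the priors.** We use the Vapnik–Chervonenkis relative deviation bound [17, Theorem 5.1]. Let $P_M$ be the empirical measure of $M$ independent samples from $P$, and take a class of sets with growth function $\mathcal S$. With probability at least $1-\delta'$, every set $S$ in the class satisfies
$$P_M(S)-P(S)\le2\sqrt{P_M(S)\,\big(\ln\mathcal S(2M)+\ln(4/\delta')\big)/M}.$$
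Apply this with $\delta'=\frac12$ and $P=N(0,\mathbf I_d)$, to sets defined by two strict polynomial inequalities of degree at most two. By Sauer's lemma, $\ln\mathcal S(2M)\le Cd^2\ln M$. So independent Gaussian $c_j$ satisfy, with probability at least $\frac12$,
$$P_M(S)\le2P(S)+\Delta\quad\text{for all such }S,\qquad\Delta=Cd^2(\ln M)/M.\tag{11}$$

Let $\mathcal E$ be the event that $\|x\|^2/d$ and $\|z\|^2/d$ both lie in $[1-\delta,1+\delta]$. Averaged over the $c_j$, it fails with probability at most $4e^{-d\delta^2/8}=4/q^2$. By Markov's inequality, we can fix $c_1,\dots,c_M$ so that (11) holds and $\Pr(\mathcal E^c)\le16/q^2$.

On $\mathcal E$, the squared distance from $g$ to the ray through $v_J$ is at most
$$b^2(1-\gamma^2)(1+\delta)d\le\beta^2(1-\delta)d\le\beta^2\|g\|^2 .$$
Hence $v_J^\top\bar g\ge\alpha$ on $\mathcal E$.

**Step 2: no estimator captures much of $x$.** Fix an estimator and its seed. Project its $q$ queries and its output onto $\mathbb R^d$, orthonormalize, and pad to a frame $e_1,\dots,e_k$. Each $e_i$ is a function of the values $y_l=e_l^\top x$, $l<i$. We claim that
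$$\Pr\big(\|y\|^2>(1+\varepsilon/4)q\big)\le C/q.\tag{12}$$

Given $c_J=\zeta$, the density of $(y_1,\dots,y_i)$ relative to $N(0,\mathbf I_i)$ is
$$W_i(\zeta)=\prod_{l\le i}K_\gamma(y_l,e_l^\top\zeta).$$
Put $t=M^{1-\varepsilon/8}$. For $0\le i<k$, let $\mathcal A_i=\{W_{i+1}(c_J)>t\}$, and let $\mathcal A_k$ be the event in (12). Since $W_0=1$,
$$\mathcal A_k\subset\bigcup_{i=0}^k\big(\{W_i(c_J)\le t\}\cap\mathcal A_i\big).\tag{13}$$

Let $\widetilde\Pr$ refer to the experiment with the same estimator in which $c_J$ is replaced by a fresh standard Gaussian vector. For $i<k$, the noise coordinate $e_{i+1}^\top z$ is standard normal and independent of $(c_J,y_1,\dots,y_i)$ in both experiments. Given this coordinate and $y_1,\dots,y_i$, the event $\mathcal A_i$ is an inequality of degree at most two in $\zeta=c_J$. So is $\{W_i(\zeta)>s\}$. For $i=k$, the event $\mathcal A_k$ depends only on $y$.

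Let $\mathbb E_0$ integrate these conditioning variables as independent standard normals. By (11),
$$\begin{aligned}\Pr\big(W_i(c_J)\le t,\ \mathcal A_i\big)&\le\mathbb E_0\int_0^tP_M\big(\{W_i>s\}\cap\mathcal A_i\big)\,ds\\&\le2\,\mathbb E_0\int W_i\mathbf 1_{\mathcal A_i}\,dP+t\Delta\ =\ 2\widetilde\Pr(\mathcal A_i)+t\Delta .\end{aligned}$$

By Lemma 1, under $\widetilde\Pr$ the pairs $(y_l,e_l^\top\zeta)$ are independent standard bivariate normals with correlation $\gamma$. Chebyshev's inequality gives $\widetilde\Pr(\mathcal A_k)\le C/q$. Each increment of $\ln W_i$ has mean $I$, and $kI\le(1-\varepsilon/4)\ln M$ for large $q$. Lemma 4 and a Chernoff bound therefore give $\widetilde\Pr(\mathcal A_i)\le M^{-c}$ for $i<k$. By (13),
$$\Pr(\mathcal A_k)\le C/q+2kM^{-c}+Cq^5M^{-\varepsilon/8}\ln M .$$
For large $C_0$ this proves (12), uniformly in the seed.

**Step 3: the loss.** The projection of $\hat g$ onto $\mathbb Rv_0\oplus\mathbb R^d$ lies in the span of $v_0,e_1,\dots,e_k$. Hence, on $\mathcal E\setminus\mathcal A_k$,
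$$1-\cos^2(\hat g,g)\ge\frac{b^2(\|x\|^2-\|y\|^2)}{\|g\|^2}\ge\min\Big\{1,\frac{\beta^2}{1-\gamma^2}\Big\}\Big(1-4\delta-\frac{(1+\varepsilon/4)q}d\Big).$$
We have
$$4\delta\le\frac{\varepsilon q}{4d}+\frac{256\ln q}{\varepsilon q},\qquad\frac qd\le\frac qD+\frac2q .$$
So the lower bound above is at least $\Phi((1+\varepsilon)q)-C(\ln q)/q$. The event $\mathcal E\setminus\mathcal A_k$ has probability at least $1-C/q$, and every $g$ arising on $\mathcal E$ belongs to the class. Averaging over $g$ and the seed, and using $\ell\ge1-A_2$, completes the proof. ∎
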